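# Online Learning to Transport without Bounded Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Online Learning to Transport (OLT) problem of Guo, Hur, Liang, and Ryan, a player chooses probability measures on $\mathbb R^d$ against displacement convex losses. Their $\sqrt T$-regret bound assumes bounded Wasserstein gradients, which entropy, congestion, and peak-load costs do not have. We ask what displacement convexity gives by itself, for losses that are only bounded and lower semi-continuous. The answer depends on the dimension. Up to logarithmic factors, the minimax regret is $T$ for $d=1$, is $\sqrt T$ for $d=2,3$, and lies between $T^{1-2/d}$ and $T^{1-2/(d+1)}$ for $d\ge4$. Thus no-regret learning is possible exactly when $d\ge2$, and $\sqrt T$-regret is impossible when $d\ge5$. For every $d\ge2$, one loss value per round suffices for regret $T^{1-\Theta(1/d)}$.

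## 1 Introduction

In online convex optimization, bounded losses are as good as Lipschitz losses once the comparator stays away from the boundary. If $\ell_t$ is convex with values in $[0,1]$ on the unit ball of $\mathbb R^n$, its subgradients on the ball of radius $a<1$ have norm at most $1/(1-a)$. Online gradient descent on the smaller ball then has regret $O(\sqrt T/(1-a))$, whatever $n$ is (Zinkevich, 2003).

Guo et al. (2022) asked whether $\sqrt T$-regret survives when the decision is a probability measure, such as an allocation of drivers over a city or drones over airspace. In round $t=1,\dots,T$ of their **OLT** problem,

- an adversary fixes a hidden functional $\mathcal E_t$;
- the player chooses a probability measure $\mu_t$;
- the player pays $\mathcal E_t(\mu_t)$ and learns $\mathcal E_t$.

For displacement convex losses, they move $\mu_t$ along the minimal selection of the subdifferential. This gives $\sqrt T$-regret provided the minimal selections stay bounded in $L^2(\mu_t)$.

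In Wasserstein space this proviso does not follow from boundedness of the loss. Entropy is bounded on bounded densities in a cube, but its slope is not. Assuming Lipschitz losses instead removes the reason to choose a measure at all. For $d\ge2$, a continuous displacement convex functional never increases when a measure is replaced by the Dirac mass at its mean (Cavagnari et al., 2023; Di Marino et al., 2026). Any loss that rewards spreading the resource is therefore discontinuous.

We study OLT for all bounded, lower semi-continuous, displacement convex losses. Theorems 2 and 3 give the following bounds on the minimax regret, up to constants and logarithms.

| Dimension | Lower bound | Upper bound |
|---|---|---|
| $d=1$ | $T$ | $T$ |
| $d=2,3$ | $\sqrt T$ | $\sqrt T$ |
| $d\ge4$ | $T^{1-2/d}$ | $T^{1-2/(d+1)}$ |

The line is the hardest case because mass on a line cannot change its order. For $d\ge2$, thin layers can slide past one another, and small pieces can trade places along empty lanes. We use these moves to show that every loss is nearly monotone under averaging in the $d+1$ variables $(x,\rho(x)^{-1/d})$, where $\rho$ is the density. This replaces the Lipschitz assumption. A discrepancy argument then shows that, at accuracy $\epsilon$, the losses distinguish only about $\exp(\epsilon^{-(d+1)/2})$ classes of relevant measures. Chaining over these classes gives the upper bound.

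**Related work.** Bayraktar et al. (2026) prove continuous-time regret bounds for mean-field neural networks using displacement convexity. Croissant (2025) studies stochastic bandits over transport plans. We know of no earlier regret bound, upper or lower, for the full class of bounded displacement convex losses.

The closest structural results concern regular functionals. Cavagnari et al. (2023) show that, for $d\ge2$, continuous displacement convex functionals are convex along all couplings. Parker (2023) proves this for differentiable functionals. Di Marino et al. (2026) show that convexity along all couplings implies monotonicity in the convex order. These results do not cover entropy. We borrow from the first two papers the observation that a collision-free motion is locally a geodesic.

Several other tools are classical. Merging pieces of mass at their barycenter is the fusion of Elton and Hill (1992), and our family of boxes is a discrete Knothe–Rosenblatt rearrangement. Sparsification by repeated coloring appears in Talagrand (1990) and Matoušek (1996). Chaining of experts goes back to Cesa-Bianchi and Lugosi (1999). The convex bumps in our lower bound follow Bronshtein (1976).

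**Notation.** Let $\Omega=[-1,1]^d$, $[n]=\{1,\dots,n\}$, and $[x]_+=\max(x,0)$. We write $\mathbf i$ for the identity map, $e_j$ for the coordinate vectors, $\mathbf t_\#\mu$ for a pushforward, and $\mathrm{Unif}(Q)$ for the uniform law on $Q$. Cubes and boxes are axis-parallel. Fix $\kappa\ge4$ and $a\in[1/2,1)$, and put $b=(1+a)/2$. Positive constants $C,c$ depend only on $d,\kappa,a$ and may change from line to line. Since $a$ is arbitrary, we also apply our results with $b$ or $(1+b)/2$ in its place.

## 2 Bounded Losses, Comparison Principle, and Regret Bound

We first define the class of losses and give a principle for comparing their values. We then discretize the decision space and derive the regret bounds.

### 2.1 Bounded Displacement Convex Losses

For $s\in[1/2,1]$, let $K_s$ be the set of probability measures supported in $s\Omega$ with density at most $s\kappa$. Put $K=K_1$. These sets are weakly compact and closed under displacement interpolation (McCann, 1997). Recall that $((1-s)\mathbf i+s\mathbf t)_\#\mu$, $0\le s\le1$, is a displacement interpolation when $\mathbf t$ is the gradient of a convex function.

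**Definition 1 (Admissible Loss).** A functional $\mathcal E\colon K\to[0,1]$ is *admissible* if it is weakly lower semi-continuous and convex along displacement interpolations. The player chooses $\mu_t\in K$, and the regret is
$$
\mathrm{Reg}_T=\sum_{t=1}^T\mathcal E_t(\mu_t)-\inf_{\nu\in K_a}\sum_{t=1}^T\mathcal E_t(\nu).
$$

The set $K_a$ plays the role of the smaller ball in the introduction. No smoothness or positivity is required of the comparator's density. Section 3.2 removes the margin $a<1$.

**Example 1 (Free Energy).** For finite convex functions $V,W$ on $\mathbb R^d$, the functional
$$
\int V\,d\mu+\iint W(x-y)\,d\mu(x)\,d\mu(y)+\int\rho\log\rho
$$
is admissible after an affine normalization. Entropy may be replaced by $\int\rho^p$ with $p>1$ (McCann, 1997).

**Example 2 (Peak Load).** For a finite convex function $V$, let
$$
\mathcal G_V(\mu)=\operatorname*{ess\,sup}_{x\sim\mu}\ \max\{2\|x\|_\infty,\ \rho(x)e^{V(x)}\}.
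$$
The second term is the load relative to a capacity $e^{-V}$. This functional is bounded on $K$ and has weakly closed sublevel sets. Along an interpolation with maps $\mathbf t_s$, we have $\rho_s(\mathbf t_s(x))=\rho_0(x)/\det\nabla\mathbf t_s(x)$. Since $-\log\det$ is convex, both terms are convex along trajectories. Hence $\mathcal G_V$ is admissible after scaling.

### 2.2 Shears and the Comparison Principle

Throughout, $\mathcal E$ is admissible. We begin with two basic moves.

**Lemma 1 (Separated Pieces).** *Let $\mu_s=\sum_{i=1}^n(A_{i,s})_\#\lambda_i\in K$ for $s\in[0,1]$. Suppose each $A_{i,s}$ is an affine map with positive diagonal linear part and depends affinely on $s$. If the summands have pairwise disjoint supports for every $s$, then $s\mapsto\mathcal E(\mu_s)$ is convex.*

*Proof.* By compactness, the supports are separated uniformly in $s$. On each of them, the velocity is affine with diagonal linear part, so it is the gradient of a quadratic. Using cutoffs, we find $\psi_s$ whose gradient is the velocity on $\operatorname{supp}\mu_s$, with $\|\nabla^2\psi_s\|\le\Lambda$ uniformly in $s$.

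Now $\mu_{s+t}=(\mathbf i+t\nabla\psi_s)_\#\mu_s$, and this map is the gradient of a convex function for $0\le t\le1/\Lambda$. Thus $\mathcal E(\mu_s)$ is convex on every interval of length at most $1/\Lambda$, and hence on $[0,1]$. ∎

**Lemma 2 (Shrinks and Shears).** *Let $\mu\in K_a$ and $0<\epsilon\le c$. Then $\mathcal E(\mathbf t_\#\mu)\le\mathcal E(\mu)+C\epsilon$ in both of the following cases.*

1. *(Shrink) The map $\mathbf t$ contracts every cube of a grid of mesh at most $c$ about its center, by the factor $1-\epsilon$.*
2. *(Shear) We have $\mathbf t(x)=x+u(x)e_j$, where $u\colon\Omega\to[-\epsilon,\epsilon]$ is continuous almost everywhere and $u(x+se_j)\ge u(x)-\epsilon s$ for $s\ge0$.*

*Proof.* Fix a small constant $c_0$. A shrink acts by a nondecreasing function on each coordinate, so it is the gradient of a convex function. Shrinking by $1-s$, $0\le s\le c_0$, is therefore a displacement interpolation in $K$. Convexity and $0\le\mathcal E\le1$ bound the increase at $s=\epsilon$ by $\epsilon/c_0$.

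For a shear, let $\mu^h$ be obtained by shrinking a grid of mesh $h$ by $1-h$. In each row of cubes parallel to $e_j$, sample $u$ where the row's axis crosses the faces. Interpolate linearly in $x_j$ to obtain $u_h$.

For $0\le s\le c_0/\epsilon$, the map $\mathbf i+su_he_j$ has slope at least $1-c_0$ along each row and moves points by at most $c_0$. It keeps the shrunken cubes disjoint and the measure in $K$. By Lemma 1,
$$
\mathcal E\big((\mathbf i+u_he_j)_\#\mu^h\big)\le\mathcal E(\mu^h)+\epsilon/c_0\le\mathcal E(\mu)+Ch+\epsilon/c_0.
$$
As $h\to0$, the measure on the left converges weakly to $\mathbf t_\#\mu$. Lower semi-continuity finishes the proof. ∎

The cost of a shear does not depend on how quickly $u$ oscillates in the other coordinates. For $d\ge2$, this lets us mix mass.

**Definition 2 (Spacing and Domination).** The *spacing* of a measure $\mu$ with density $\rho$ is $r_\mu=\rho^{-1/d}$. We write $\mu\preceq_\epsilon\nu$ if there is a coupling $X\sim\mu$, $Y\sim\nu$ such that, almost surely,
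$$
\|\mathbb E[Y\mid X]-X\|\le\epsilon,\qquad \mathbb E[r_\nu(Y)\mid X]\le(1+\epsilon)\,r_\mu(X).
$$

For $\mu\in K$ and a measurable set $Q$ of volume $|Q|$, we will use
$$
r_\mu\ge\kappa^{-1/d},\qquad \int_Q r_\mu^d\,d\mu\le|Q|. \tag{1}
$$

**Theorem 1 (Comparison Principle).** *Let $d\ge2$ and $\mu,\nu\in K_a$. If $\mu\preceq_\epsilon\nu$, then $\mathcal E(\mu)\le\mathcal E(\nu)+C\epsilon$ for every admissible $\mathcal E$.*

The proof is in Appendix A.

**Remark 1.** Suppose $\mathcal E(\mu)=\int F(x,r_\mu(x))\,d\mu$, with $F$ convex and nonincreasing in $r$. Then the case $\epsilon=0$ is Jensen's inequality. For online learning we need an estimate that is linear in $\epsilon$ and uniform over all admissible losses.

### 2.3 Discretization and Metric Entropy

Let $d\ge2$ and let $k\ge C$ be an integer. Divide $\Omega$ into $k^d$ equal cubes indexed by $(i_1,\dots,i_d)$. Let $\mathcal H_k$ consist of the measures in $K_b$ that are uniform on each cube and whose conditional probabilities $\Pr(i_j\mid i_1,\dots,i_{j-1})$ are multiples of $k^{-4}$. This is a finite set of histograms. The next two lemmas are proved in Appendix B.

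**Lemma 3 (Convex Model).** *There are a compact convex set $\Theta\subset\mathbb R^N$, with $N\le4k^{4d}$, and measures $\mu_\vartheta\in K$, $\vartheta\in\Theta$, with the following properties.*

1. *For every admissible $\mathcal E$, the function $\vartheta\mapsto\mathcal E(\mu_\vartheta)$ is convex.*
2. *For each $\nu\in K_a$, there is $\mu\in\mathcal H_k$ such that $\mathcal E(\mu)\le\mathcal E(\nu)+C/k$ for all admissible $\mathcal E$.*
3. *For each $\mu\in\mathcal H_k$, there is $\vartheta(\mu)\in\Theta$ such that $\mathcal E(\mu_{\vartheta(\mu)})\le\mathcal E(\mu)+C/k$ for all admissible $\mathcal E$.*

**Lemma 4 (Entropy).** *For $1/k\le\epsilon\le1/2$, there is a partition of $\mathcal H_k$ into at most*
$$
\exp\big(C\epsilon^{-(d+1)/2}\log^3k\big)
$$
*classes such that every admissible loss varies by at most $C\epsilon\log^2k$ on each class.*

### 2.4 Regret Bound for OLT

**Definition 3 (Chained Averaging Algorithm).** Put $D=d+1$, $k=T$, and $J=\lfloor(2/D)\log_2T\rfloor$. Form a tree with root $\mathcal H_k$. Its level $j\le J$ is the common refinement of the partitions in Lemma 4 for $\epsilon=2^{-1},\dots,2^{-j}$. Choose one histogram in each leaf.

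Each internal node runs exponential weights over its children. The loss of a leaf is the loss of its histogram, and the loss of an internal node is the weighted average over its children. Multiplying weights along paths gives a distribution $p_t$ on histograms. The player chooses
$$
\mu_t=\mu_{\bar\vartheta_t},\qquad \bar\vartheta_t=\sum_\mu p_t(\mu)\,\vartheta(\mu).
$$

**Theorem 2 (Regret Bound).** *Let $d\ge2$ and $T\ge C$. For every sequence of admissible losses, this deterministic algorithm satisfies*
$$
\mathrm{Reg}_T\le C\,T^{\max\{1/2,\;1-2/(d+1)\}}\log^5T.
$$

*Proof.* Consider $M$ experts whose losses in each round lie in an interval of length $\Delta$. With its usual tuning, exponential weights has regret at most $\Delta\sqrt{(T/2)\log M}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). At a node of level $j$, Lemma 4 gives
$$
\Delta\le C2^{-j}\log^2T,\qquad \log M\le C2^{jD/2}\log^3T.
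$$

Given $\nu\in K_a$, take the histogram in Lemma 3(2), and sum these regret bounds along the path to its leaf. Replacing that histogram by the leaf's representative costs at most $C2^{-J}\log^2T$ per round. By parts 1 and 3 of Lemma 3, the player's loss exceeds the root's by at most $C/T$. Therefore
$$
\mathrm{Reg}_T\le C+CT2^{-J}\log^2T+C\sqrt T\,\log^{7/2}T\sum_{j<J}2^{j(D/4-1)}.
$$
We have $T2^{-J}\le2T^{1-2/D}$. The sum is at most $J$ for $D\le4$, and at most $CT^{1/2-2/D}$ for $D>4$. ∎

### 2.5 Lower Bounds

**Theorem 3 (Lower Bounds).** *For every player, possibly randomized, there is a sequence of admissible losses fixed in advance such that*
$$
\mathbb E\,\mathrm{Reg}_T\ge
\begin{cases}
T/2,&d=1,\\
c\,T^{\max\{1/2,\;1-2/d\}},&d\ge2.
\end{cases}
$$

The proof is in Appendix C.

**Remark 2.** The bound $T^{1-2/d}$ uses only the peak-load losses of Example 2 and a log-concave comparator. The losses used for $d=1$ are continuous.

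## 3 OLT with Zeroth-Order Information

### 3.1 One Loss Value per Round

Guo et al. (2022) point out that a player often observes only the loss incurred. Their zeroth-order algorithms treat potential and interaction functionals, using evaluations of the underlying function at decision points and hubs. The convex model handles every admissible loss from a single number per round.

**Theorem 4.** *Let $d\ge2$, and suppose the player observes only $\mathcal E_t(\mu_t)$. There is a randomized algorithm such that, for every admissible sequence fixed in advance,*
$$
\mathbb E\,\mathrm{Reg}_T\le C\,T^{1-1/(24d+6)}.
$$

*Proof.* For convex losses with values in $[0,1]$ on a convex body in $\mathbb R^N$, the algorithm of Flaxman et al. (2005), with their affine reshaping, has expected regret $O(NT^{5/6})$ from one value per round. It needs no Lipschitz assumption. Run it on $\vartheta\mapsto\mathcal E_t(\mu_\vartheta)$ in the affine hull of $\Theta$. By Lemma 3, the expected regret is at most
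$$
Ck^{4d}T^{5/6}+CT/k.
$$
Take $k=\lceil CT^{1/(24d+6)}\rceil$. ∎

By Theorem 3, the form $1-\Theta(1/d)$ of the exponent cannot be improved.

### 3.2 Further Extensions

The margin and the density cap are not needed for learnability.

**Corollary 1.** *Let $\mathcal D$ be either $K$ or the set of all probability measures on $\Omega$. Consider lower semi-continuous displacement convex losses $\mathcal D\to[0,1]$, with decisions and comparators ranging over all of $\mathcal D$. The minimax regret is $o(T)$ if and only if $d\ge2$. This holds with full information and with one loss value per round.*

*Proof.* The proof of Theorem 3 for $d=1$ applies unchanged.

For $d\ge2$, fix $\delta\in(0,1)$. Move the comparator a fraction $\delta$ along its displacement interpolation to $\mathrm{Unif}(\Omega/2)$. Each loss increases by at most $\delta$, and the support now lies in $(1-\delta/2)\Omega$. By concavity of $\det^{1/d}$, the new density is at most $\delta^{-d}$. If $\mathcal D=K$, it is at most
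$$
\big((1-\delta)\kappa^{-1/d}+\delta\big)^{-d}<\kappa.
$$
In the uncapped case, set $\kappa=4\delta^{-d}$. In both cases the new comparator lies in $K_a$ for some $a<1$ independent of the original comparator. Theorem 4 bounds the regret by $\delta T+o(T)$. Finally, $\delta$ was arbitrary. ∎

## 4 Discussion

Displacement convexity and boundedness suffice for nearly $\sqrt T$-regret in dimensions two and three, where the motivating allocation problems take place. They do not suffice on the line or in dimensions five and higher. There, some further assumption, such as bounded minimal selections, is necessary.

Three questions remain open. First, our exponents do not match for $d\ge4$, and in particular we do not know whether nearly $\sqrt T$-regret is possible for $d=4$. Second, chained averaging enumerates exponentially many histograms, so Theorem 2 makes no claim of computational efficiency. Third, we do not control $W_2(\mu_t,\mu_{t+1})$, and it would be useful to know how much movement these rates require.

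## Appendix A. Proof of the Comparison Principle

### A.1 Merging Pieces of a Measure

**Lemma 5.** *Let $d\ge2$ and $\nu=\sum_i m_i\nu_i\in K_a$ be a finite mixture with $m_i>0$. Put*
$$
x_i=\int x\,d\nu_i,\qquad r_i=\int r_\nu\,d\nu_i.
$$
*Let $0<\ell,\theta\le c$. Suppose the closed cubes $Q_i$ of side $\ell$ centered at $x_i$ are pairwise disjoint, and $m_ir_i^d\le(1+\theta)\ell^d$. Then*
$$
\mathcal E\Big(\sum_i m_i\,\mathrm{Unif}(Q_i)\Big)\le\mathcal E(\nu)+C(\ell+\theta).
$$

*Proof.* We transform $\nu$ by a sequence of moves and call the increase of $\mathcal E$ the *cost*. For small $c$, all measures below lie in $K_b$, so Lemma 2 applies. Fix a small $\gamma>0$. It will tend to zero last, with $\ell$ and $\theta$ fixed.

**Step 1: a step density.** At cost at most $\gamma$, we construct $\nu^\gamma$ whose density is within $\gamma$ of that of $\nu$ in $L^1$. Outside a compact set of volume less than $\gamma$, this density will be locally constant, and either zero or of rational spacing.

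Let $\zeta>0$ be small. Shear in direction $e_j$ by $u(x)=\zeta\{nx_{j'}\}$, where $j'\ne j$ and $\{\cdot\}$ is the fractional part. As $n\to\infty$, the result converges weakly to the convolution with the uniform law on $[0,\zeta]e_j$. Doing this for each $j$ and using lower semi-continuity, we convolve $\nu$ with $\mathrm{Unif}([0,\zeta]^d)$ at cost $C\zeta$.

The new density $f$ is continuous, and $U=\{f>0\}=\operatorname{supp}\nu+(0,\zeta)^d$. Each point of $\partial U$ lies in the closure of an open cube contained in $U$. Hence $\partial U$ has no density points and is null. We can therefore choose finitely many closed cubes inside $U$, from a grid of mesh at most $\zeta$, that cover $\overline U$ up to volume less than $\gamma$. After refinement, $\max f\le(1+\zeta)\min f$ on each cube.

For $j=1,\dots,d$ in turn, rearrange each segment parallel to $e_j$ across a chosen cube monotonically onto itself, so that the density becomes constant along it. The slope of this map is the density divided by its average on the segment, which is at least $1-\zeta$. Extended by the identity, the map is a shear of cost $C\zeta$.

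After $d$ steps, the density is constant on each chosen cube. One more shear compresses each cube in direction $e_1$, by a factor in $[1-\zeta,1]$, to make its spacing rational. For small $\zeta$, the result is the required $\nu^\gamma$.

Let $g=\ell/L\le\gamma$, with $L$ odd and large. Call a cube of the grid $g\mathbb Z^d$ *bad* if it meets the exceptional compact set. For large $L$, the bad cubes have total volume less than $\gamma$. Call the other cubes of positive mass *good*. A good cube $P$ has center $o_P$ and rational spacing $r_P$.

Write $m_i\nu_i=\phi_i\nu$, with $\phi_i\ge0$ and $\sum_i\phi_i=1$ everywhere. Put $\beta_{iP}=\int_P\phi_i\,d\nu^\gamma$. For large $q$, there are integers $n_{iP}\ge0$ and masses $w_i\in g^d\mathbb Q$ such that
$$
\sum_{P\text{ good}}n_{iP}=2^q,\qquad (1-\gamma)\beta_{iP}\le w_in_{iP}\le\beta_{iP}. \tag{2}
$$
Convergence of densities in $L^1(\Omega)$ implies convergence of $r\rho=\rho^{1-1/d}$. Thus, as $\gamma\to0$,
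$$
2^qw_i\to m_i,\qquad
\bar x_i:=2^{-q}\sum_Pn_{iP}o_P\to x_i,\qquad
\bar r_i:=2^{-q}\sum_Pn_{iP}r_P\to r_i. \tag{3}
$$

**Step 2: rearranging a fine pattern.** We use three nested grids: *blocks* of side $g'=2^{-q}g$, *cells* of side $h$, and *sites* of side $h/M$. We will let $h\to0$ with $g'/h\in\mathbb N$. The integer $M$ is independent of $h$ and is replaced by a multiple whenever needed. Constants in $O(h)$ may depend on everything except $h$.

A *pattern* labels the sites, identically in all cells of a given block. A label is either "empty", a rational spacing $r$, or $*$. A measure follows the pattern if its density is zero on empty sites and $r^{-d}$ on sites labeled $r$. Sites labeled $*$ have arbitrary contents. The *occupancy* of a block is its fraction of nonempty sites.

We claim that permuting the sites, in the same way in every cell of a block, costs $O(h)$.

Fix a position $p$ in a cell and neighbors $p\pm e_j$ and $p\pm e_{j'}$ in that cell, where $j\ne j'$ and the two signs are fixed. Let $I$ be the set of sites at position $p$ in the block. Let $S$ shift by one site, in direction $\pm e_j$, every infinite row of sites parallel to $e_j$ that meets $I$. Define $S'$ likewise with $\pm e_{j'}$.

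The sets moved by $S$ and $S'$ intersect exactly in $I$, and $S^{\pm1}I$ and $S'^{\pm1}I$ are disjoint from $I$. Consequently $SS'S^{-1}S'^{-1}$ acts by
$$
x\mapsto Sx\mapsto S'x\mapsto x\qquad(x\in I)
$$
and fixes every other site. It consists of four shears, so it costs $O(h)$.

These 3-cycles generate the alternating group on positions, because their supports form a connected hypergraph. Every permutation becomes even after replacing $M$ by $2M$. This proves the claim. In particular, at cost $O(h)$ we may pass to any pattern with the same label frequencies in each block.

**Step 3: spreading and making room.** Let $Z=g\{-(L-1)/2,\dots,(L-1)/2\}^d$ and $h_j=hL^{j-1-d}$. Start from $\nu^\gamma$, with the bad cubes labeled $*$. For $j=1,\dots,d$, choose $j'\ne j$ and shear in direction $e_j$ by
$$
u(x)=g\Big(\big(\lfloor x_{j'}/h_j\rfloor\bmod L\big)-\frac{L-1}2\Big).
$$
The total cost is $C\ell$. After step $j$, the labels in each $g$-cube are $Lh_j$-periodic. At the end we have a pattern with cell size $h$. Its label frequencies in a $g$-cube $P$ are the averages of the original frequencies in the cubes $P-z$, $z\in Z$.

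Now shrink every site by a rational factor $\lambda\in[1-2\theta,1-\theta]$, at cost $C\theta$. The occupancy is at most $1-\theta$, and the label $*$ has frequency at most $\gamma/\ell^d$.

Let $A$ be a cube of side $g$ that is a union of blocks. A *portion* $(A,r,w)$ is mass $w$ spread evenly over the cells of $A$ at spacing $r$. It occupies a fraction $wr^d/g^d$ of their sites. Apart from the sites labeled $*$, our pattern consists of the portions
$$
\big(P+z,\ \lambda r_P,\ \nu^\gamma(P)L^{-d}\big),\qquad P\text{ good},\ z\in Z. \tag{4}
$$

**Step 4: one merge.** Suppose the occupancy is at most $1-\theta/2$ everywhere. Suppose the pattern contains two portions $(A,r,w)$ and $(A+v,r',w)$, with $v/2\in g'\mathbb Z^d$. Let $w=(\omega g)^d$, where $\omega$ is rational and sufficiently small in terms of $v,r,r',\theta$. We show that, at cost $O(h)$, the two portions can be replaced by
$$
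\big(A+v/2,\ (r+r')/2,\ 2w\big). \tag{5}
$$

Identify each cell with the unit torus. The line $\mathbb Rv$ projects to a closed curve or a point $\Gamma$, which is null because $d\ge2$. Choose a rational $y\in(0,1)^d\setminus\Gamma$. For small $\eta$, the lanes
$$
\Gamma+[0,\eta]^d\qquad\text{and}\qquad y+\Gamma+[0,\eta]^d
$$
are disjoint, and $y+[0,\eta]^d\subset(0,1)^d$. For small $\eta$ and large $M$, the closed sites meeting the lanes have frequency less than $\theta/2$. Require $\omega\max(r,r')\le\eta$.

By Step 2, we can clear these sites in every block, except for our two portions. Place the first on $[0,\omega r]^d$ in each cell of $A$. Place the second on $y+[0,\omega r']^d$ in each cell of $A+v$.

For $s\in[0,1]$, move the lower corners of the first family by $sv$, while changing its side length linearly from $\omega rh$ to $\omega r'h$. Move the second family by $-sv$, with the opposite change of size. Every small cube keeps its mass $(\omega h)^d$ and stays in its lane. By Lemma 1, with all other mass as one stationary piece, $\mathcal E$ is convex along this path $\mu_s$.

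The measure $\mu_1$ differs from $\mu_0$ only in which lane each portion occupies. Step 2 gives $\mathcal E(\mu_1)\le\mathcal E(\mu_0)+O(h)$. Hence $\mathcal E(\mu_{1/2})\le\mathcal E(\mu_0)+O(h)$, and $\mu_{1/2}$ realizes (5).

**Step 5: all merges.** For each $i$ and $z\in Z$, take $n_{iP}$ portions $(P+z,\lambda r_P,w_iL^{-d})$ for every good $P$. By (2) and (4), they are available and leave at most a fraction $\gamma$ of each portion unused. Merging these $2^q$ portions along a binary tree gives one portion centered at $\bar x_i+z$, with spacing $\lambda\bar r_i$. Every intermediate cube is a union of blocks.

As $z$ varies, the merged portions tile the cube $\bar Q_i$ of side $\ell$ centered at $\bar x_i$. By (3), these cubes are disjoint for small $\gamma$, and the merged portions occupy a fraction
$$
2^qw_i(\lambda\bar r_i)^d/\ell^d\le\lambda^d(1+\theta)+o(1)\le1-\theta+o(1)
$$
of their sites. Including unused mass and $*$, the final occupancy is at most $1-3\theta/4$ for small $\gamma$.

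Carry out this plan in $R$ rounds, each treating a share $1/R$ of every tree. Between rounds, the occupancy is a convex combination of its initial and final values. Within a round it changes by $O(1/R)$. For large $R$, it therefore stays below $1-\theta/2$.

Finally, split each merge into merges as in Step 4. This is possible with $1/\omega$ a large and sufficiently divisible integer, since $w_i\in g^d\mathbb Q$. The number of operations is independent of $h$, so their total cost is $O(h)$.

Let $h\to0$ along a weakly convergent subsequence. The limit is a probability measure that is at least $\sum_i2^qw_i\,\mathrm{Unif}(\bar Q_i)$ and has loss at most $\mathcal E(\nu)+\gamma+C(\ell+\theta)$. By (3), these limits converge to $\sum_im_i\,\mathrm{Unif}(Q_i)$ as $\gamma\to0$. Lower semi-continuity completes the proof. ∎

### A.2 Proof of Theorem 1

We may assume $0<\epsilon\le c$. Take a grid of mesh $\ell\le\epsilon$. Let $P_i$ be its cubes of positive mass $m_i=\mu(P_i)$, with centers $o_i$. Let $\nu_i$ be the law of $Y$ given $X\in P_i$. By Definition 2, Jensen's inequality, and (1),
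$$
\int y\,d\nu_i=o_i+\xi_i,\qquad \|\xi_i\|\le C\epsilon,\qquad
\int r_\nu\,d\nu_i\le(1+\epsilon)\ell m_i^{-1/d}.
$$

We adjust this mixture so that its means lie on a grid. Let $\bar y$ and $\Sigma$ be the mean and covariance of $\nu$, and put $\bar\xi=\sum_im_i\xi_i$. The bounds on support and density give $\Sigma\succeq cI$. With $\theta=C\epsilon$ for a large $C$, define
$$
d\nu_i'(y)=\Big(1-\frac{1-\theta}{\theta}\big\langle\Sigma^{-1}(\xi_i-\bar\xi),\,y-\bar y\big\rangle\Big)\,d\nu(y).
$$
The factor lies in $[0,2]$. Each $\nu_i'$ is a probability measure, and $\sum_im_i\nu_i'=\nu$.

Thus $\nu=\sum_im_i\tilde\nu_i$, where $\tilde\nu_i=(1-\theta)\nu_i+\theta\nu_i'$. The mean of $\tilde\nu_i$ is $(1-\theta)o_i+z$, where $z=(1-\theta)\bar\xi+\theta\bar y$ has norm at most $C\epsilon$. By (1),
$$
\int r_\nu\,d\tilde\nu_i\le(1+\epsilon)\ell m_i^{-1/d}+4\theta\le(1+C\epsilon)\ell m_i^{-1/d}.
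$$

Apply Lemma 5 with cubes of side $(1-2\theta)\ell$ and slack $C\epsilon$. Then let $\ell\to0$ along a sequence on which $z$ converges. We obtain
$$
\mathcal E(A_\#\mu)\le\mathcal E(\nu)+C\epsilon,\qquad A(x)=(1-\theta)x+z.
$$
The map $A^{-1}$ is a composition of $d$ shears of size $C\epsilon$. Lemma 2 gives $\mathcal E(\mu)\le\mathcal E(A_\#\mu)+C\epsilon$. ∎

## Appendix B. Proofs of the Results in Section 2.3

### B.1 Proof of Lemma 3

*Part 1.* Let $n=k^4$. For every word $(i_1,\dots,i_j)\in[n]^j$, $1\le j\le d$, choose a closed interval $I_{i_1\cdots i_j}\subset[-1,1]$. For each fixed prefix $(i_1,\dots,i_{j-1})$, require the $n$ intervals to be in increasing order, with gaps at least $k^{-6}$. Require each box
$$
B_{i_1\cdots i_d}=I_{i_1}\times I_{i_1i_2}\times\dots\times I_{i_1\cdots i_d}
$$
to have volume at least $n^{-d}/\kappa$.

Let $\Theta$ be the set of vectors of endpoints satisfying these constraints, and put $\mu_\vartheta=n^{-d}\sum_B\mathrm{Unif}(B)$. There are at most $4n^d$ endpoints. The set $\Theta$ is compact, and it is convex because the geometric mean is concave. The boxes stay disjoint along every segment in $\Theta$, so Lemma 1 applies.

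*Part 2.* Let $p_Q=\nu(Q)$ for the $k^d$ cubes. In each successive conditional law of $p$, delete entries below $k^{-3}$ and renormalize. Then round each entry to an adjacent multiple of $k^{-4}$, preserving the sum. The resulting joint law $q$ satisfies
$$
tq\le p,\qquad \|p-q\|_1\le3dk^{-2},\qquad t:=(1+3/k)^{-d}.
$$
Its histogram $\mu$ belongs to $\mathcal H_k$ for large $k$.

The measure $\nu'=\nu-t\sum_Qq_Q\,\nu(\cdot\mid Q)$ is nonnegative and has mass $1-t$. Draw $X\sim\mu$ and, given $X\in Q$, draw $Y$ from $t\nu(\cdot\mid Q)+\nu'$. Then $Y\sim\nu$ and $\|\mathbb E[Y\mid X]-X\|\le C/k$. By (1),
$$
t\int r_\nu\,d\nu(\cdot\mid Q)\le t\,(|Q|/p_Q)^{1/d}\le r_\mu(X).
$$
Also $\nu'\le(1-t)\nu+\sum_Q[p_Q-q_Q]_+\,\nu(\cdot\mid Q)$. Hölder's inequality and (1) give
$$
\int r_\nu\,d\nu'\le2(1-t)+2(3dk^{-2})^{1-1/d}\le C/k.
$$
Since $r_\mu\ge\kappa^{-1/d}$, we have $\mu\preceq_{C/k}\nu$. Apply Theorem 1.

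*Part 3.* Split the first marginal of $\mu\in\mathcal H_k$ into $n$ intervals of mass $1/n$, each inside one grid interval. Continue with the conditional laws. This writes $\mu$ as an equal mixture of boxes of the above form, except that intervals may touch.

Each interval has length at least $2k^{-5}$. Shrinking it about its midpoint by $1-1/k$ gives a point $\vartheta(\mu)\in\Theta$. Mapping each shrunken box back to its original shows that $\mu_{\vartheta(\mu)}\preceq_{C/k}\mu$. Apply Theorem 1. ∎

### B.2 Sparsification

Say that a Markov kernel $P$ has *drift at most $\delta$* if $\|\int y\,P(z,dy)-z\|\le\delta$ for all $z$. Drifts add under composition. We need a bound at every atom, since losses such as peak load are sensitive to very small masses.

**Lemma 6.** *Let $D=d+1\ge3$ and $\epsilon,\tau\in(0,1/2]$. Let $\sigma=\sum_{i=1}^nw_i\delta_{z_i}$ be a probability measure on $[0,1]^D$, with $w_i\ge\tau$ and $n\ge\epsilon^{-D/2}\log(1/\tau)$. Then there is a probability measure $\hat\sigma$ on at most $7n/8$ of these atoms, together with kernels from $\sigma$ to $\hat\sigma$ and back, each of drift at most $C\epsilon\log(1/(\epsilon\tau))$.*

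We use three published results.

- **Bronshtein (1976).** The convex 1-Lipschitz functions on $[0,1]^D$ bounded by $\sqrt D$ have a uniform $\epsilon$-net of size $\exp(C\epsilon^{-D/2})$.
- **Bourgain and Milman (1987).** A symmetric convex body $B\subset\mathbb R^n$ and its polar satisfy $|B|\,|B^\circ|\ge c^n/n!$.
- **Reis and Rothvoss (2020, Theorem 6).** If a symmetric convex set $B'\subset\mathbb R^n$ has Gaussian measure at least $e^{-\alpha n}$ and $H$ is a subspace with $\dim H\ge n/2$, then some $\chi\in C(\alpha)B'\cap H\cap[-1,1]^n$ has at least $n/4$ coordinates equal to $\pm1$.

*Proof.* **Covering the convex tests.** Let $\mathcal A\subset\mathbb R^n$ consist of the vectors $(w_iG(z_i))_i$, where $G\colon\mathbb R^D\to\mathbb R$ is convex, $\int G\,d\sigma=0$, and some subgradients $g_i\in\partial G(z_i)$ satisfy $\sum_iw_i\|g_i\|\le1$. This set is convex and contains zero. We claim that it is covered by $e^{Cn}$ balls of $\ell_1$-radius $C\epsilon$.

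Given such a $G$, some atom has $\|g_i\|\le1$. Temporarily subtract a constant so that $G$ vanishes there. For $0\le j\le m:=\lceil\log_2(1/\tau)\rceil$, put
$$
G_j(z)=\max_{i:\ \|g_i\|\le2^j}\big(G(z_i)+\langle g_i,z-z_i\rangle\big).
$$
These functions increase with $j$, and $G_j(z_i)=G(z_i)$ whenever $\|g_i\|\le2^j$. In particular, $G_m=G$ on all atoms.

The function $G_j$ is $2^j$-Lipschitz and bounded by $2^j\sqrt D$. Choose $\tilde G_j$ within $2^j\epsilon$ of it from a rescaled Bronshtein net. Then
$$
\big[\tilde G_{j+1}-\tilde G_j-3\cdot2^j\epsilon\big]_+
$$
approximates $G_{j+1}-G_j$ within $6\cdot2^j\epsilon$. Both vanish at every atom with $\|g_i\|\le2^j$.

Adding these approximations to $\tilde G_0$ gives error at most $\epsilon+12\epsilon\|g_i\|$ at $z_i$. The error in $L^1(\sigma)$ is at most $13\epsilon$, and recentering at most doubles it. There are at most $\exp(C(m+1)\epsilon^{-D/2})\le e^{Cn}$ approximants, which proves the claim.

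**Removing atoms.** Let $B$ be the closure of $\epsilon^{-1}(\mathcal A-\mathcal A)+B_1^n$, where $B_1^n$ is the unit $\ell_1$-ball. The claim gives $|B|\le C^n/n!$, so $|B^\circ|\ge c^n$. Since $B^\circ\subset[-1,1]^n$, its Gaussian measure is at least $e^{-Cn}$.

Apply the Reis–Rothvoss theorem to $B^\circ$ and $H=\{\chi:\sum_iw_i\chi_i=0\}$. After changing the sign of $\chi$ if necessary, at least $n/8$ coordinates equal $-1$. Put $\hat\sigma=\sum_iw_i(1+\chi_i)\delta_{z_i}$. By homogeneity, for every convex $G$ and all $g_i\in\partial G(z_i)$,
$$
\Big|\int G\,d(\hat\sigma-\sigma)\Big|\le\epsilon'\sum_iw_i\|g_i\|,\qquad \epsilon'=C\epsilon. \tag{6}
$$

**Constructing the kernels.** Let $\sigma'=\sum_iw_i'\delta_{z_i}$ and $\sigma''$ be probability measures on the atoms. A kernel from $\sigma'$ to $\sigma''$ with drift at most $\delta$ exists if, for all affine functions $l_1,\dots,l_n$,
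$$
\sum_iw_i'\big(l_i(z_i)-\delta\|\nabla l_i\|\big)\le\int\max_il_i\,d\sigma''. \tag{7}
$$
Indeed, if no such kernel exists, separation of convex sets gives vectors $v_i$ with
$$
\max_{\pi}\sum_{i,j}\pi_{ij}\langle v_i,z_j\rangle<\sum_iw_i'\big(\langle v_i,z_i\rangle-\delta\|v_i\|\big),
$$
where $\pi$ ranges over couplings. By Kantorovich duality, the left side equals $\sum_iw_i'u_i+\int\max_i(\langle v_i,\cdot\rangle-u_i)\,d\sigma''$ for some numbers $u_i$. This contradicts (7).

Fix $l_1,\dots,l_n$, and define
$$
F_s=\max_i\big(l_i-s\|\nabla l_i\|\big),\qquad
\alpha(s)=\int F_s\,d\sigma,\qquad \hat\alpha(s)=\int F_s\,d\hat\sigma.
$$
Both integrals are convex, nonincreasing, and piecewise linear in $s$. At each atom, the left derivative of $F_s$ in $s$ is $-\|\nabla l_i\|$ for an active index $i$, and $\nabla l_i$ is a subgradient of $F_s$ there. Hence (6) gives
$$
|\alpha(s)-\hat\alpha(s)|\le-\epsilon'\alpha'(s).
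$$

First, $\hat\alpha(\epsilon')\le\alpha(\epsilon')-\epsilon'\alpha'(\epsilon')\le\alpha(0)$. This verifies (7) from $\hat\sigma$ to $\sigma$, with $\delta=\epsilon'$.

Second, $\alpha(s)-\hat\alpha(0)\le-\epsilon'\alpha'(s)$. Integrating this inequality yields
$$
\alpha(s)-\hat\alpha(0)\le e^{-s/\epsilon'}\sqrt D\,\max_i\|\nabla l_i\|.
$$
For $s=\epsilon'\log(\sqrt D/(\epsilon\tau))$, the right side is at most $\epsilon\sum_iw_i\|\nabla l_i\|$. This verifies (7) from $\sigma$ to $\hat\sigma$, with $\delta=s+\epsilon$. ∎

### B.3 Proof of Lemma 4

For $\mu\in\mathcal H_k$, let
$$
\sigma_\mu=\sum_{Q:\ \mu(Q)>0}\mu(Q)\,\delta_{(o_Q,r_Q)},
$$
where $o_Q$ is the center of $Q$ and $r_Q$ its spacing. There are at most $k^d$ atoms, with weights in $k^{-4d}\mathbb N$. Their locations belong to a fixed set of size at most $k^{5d}$, and $\kappa^{-1/d}\le r_Q\le2k^3$.

Split $\sigma_\mu$ into $O(\log k)$ layers $2^j\le r<2^{j+1}$, and rescale each layer affinely to $[0,1]^D$. Put $\tau=k^{-5d-1}$, and call an atom *heavy* if its weight is at least $\tau$.

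In each layer, apply Lemma 6 to the normalized heavy part until fewer than $\epsilon^{-D/2}\log(1/\tau)$ heavy atoms remain. Leave the other atoms unchanged. This takes $O(\log k)$ steps. The original and final layers are connected in both directions by kernels of drift $C\epsilon\log^2k$.

The *code* of $\mu$ records the mass of each layer, the locations of the final heavy atoms, and their weights rounded down to multiples of $\tau$. There are at most $\exp(C\epsilon^{-D/2}\log^3k)$ codes. Partition $\mathcal H_k$ by code.

Suppose $\mu$ and $\mu'$ have the same code. Their final layers have equal masses, and their weights differ by less than $\tau$ at each location. Each pair of final layers therefore has a coupling that moves mass at most $k^d\tau$.

Compose the forward kernel for $\mu$, this coupling, and the backward kernel for $\mu'$. Every starting atom has mass at least $k^{-4d}$, so its conditional probability of moving in the middle step is at most $1/k\le\epsilon$. The total drift is thus at most $C\epsilon\log^2k$.

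Undoing the rescaling gives an additive error of this order in $x$ and a relative error of this order in $r$. Replacing centers by uniform points in their cubes adds $C/k$. Hence $\mu\preceq_{C\epsilon\log^2k}\mu'$, and the same holds with the two measures exchanged. Theorem 1 completes the proof. ∎

## Appendix C. Proof of Theorem 3

In each construction the losses are drawn independently across rounds. A lower bound on the average regret then yields a fixed sequence with the same bound. Note that $K_a$ contains every measure on $\Omega_0=\Omega/2$ with density at most $2$.

### C.1 The Line

Let $n=16T$, and divide $(0,1)$ into $n$ equal intervals. Choose a smooth $\psi_i$ supported inside the $i$-th interval, with $0\le\psi_i\le2n$ and $\int\psi_i=1$. For the quantile function $Q_\mu$, put
$$
q_i(\mu)=\int\psi_i\,dQ_\mu=-\int\psi_i'Q_\mu,\qquad \mathcal E^i(\mu)=[1-q_i(\mu)/8]_+.
$$
Displacement interpolation is linear in $Q_\mu$, so $\mathcal E^i$ is continuous and admissible.

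The adversary draws $i$ uniformly. Since $Q_\mu$ increases by at most $2$, we have $n^{-1}\sum_iq_i(\mu)\le4$. Every decision therefore has expected loss at least $1/2$.

In hindsight, let $Q_\nu(0)=-1/2$, with slope $8$ on the intervals drawn and slope $1/2$ elsewhere. Its total increase is at most $8T/n+1/2=1$, and its density is at most $2$. Thus $\nu\in K_a$, and all its losses are zero. The expected regret is at least $T/2$.

### C.2 Higher Dimensions

For the bound $c\sqrt T$, take $\mathcal E_t(\mu)=\frac12(1\pm\int x_1\,d\mu)$ with independent fair signs. Compare with the uniform laws on $\Omega_0\cap\{x_1\ge0\}$ and $\Omega_0\cap\{x_1\le0\}$.

For the other bound, let $V_0(x)=\|x\|^2/d+v_0$, normalized by $\int_{\Omega_0}e^{-V_0}=1$. On $\Omega_0$ we have $e^{-1/4}\le e^{-V_0}\le e^{1/4}$. Divide $\Omega_0$ into $n^d$ equal cubes with centers $o_i$, and put
$$
V_i(x)=V_0(x)+\frac1d\Big[\frac1{4n^2}-\|x-o_i\|^2\Big]_+.
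$$
Each $V_i$ is the maximum of $V_0$ and an affine function, so it is convex. The bumps have disjoint interiors, and
$$
c_1n^{-d-2}\le\int\big(e^{-V_0}-e^{-V_i}\big)\le c_2n^{-d-2}. \tag{8}
$$
The adversary draws $i$ uniformly and uses $\mathcal G_{V_i}/(4\kappa)$, which is admissible by Example 2.

Every $\mu\in K$ has $\mathcal G_{V_i}(\mu)\ge1$, since otherwise its total mass would be less than one. Suppose $\mathcal G_{V_i}(\mu)\le1+\tau$ for all $i$ in a set $I$ with $|I|\ge n^d/2$, where $\tau\le1$. Then $\mu$ is supported in $(1+\tau)\Omega_0$, and
$$
\rho\le(1+\tau)\exp\big(-\max_{i\in I}V_i\big).
$$
Integrating and using (8) gives
$$
1\le(1+\tau)\big(1+C\tau-c_1n^{-2}/2\big).
$$
This is false for $\tau=cn^{-2}$ with small $c$. For that $\tau$, every decision satisfies $\mathbb E_i\,\mathcal G_{V_i}(\mu)\ge1+\tau/2$.

Let $i_1,\dots,i_T$ be the indices drawn. Take $\nu$ with density $Z^{-1}\exp(-\max_tV_{i_t})$ on $\Omega_0$, where $Z$ is the normalizing constant. For $n=\lceil CT^{1/d}\rceil$ with large $C$, (8) gives
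$$
Z\ge1-c_2Tn^{-d-2}\ge(1+\tau/4)^{-1}.
$$
The density of $\nu$ is at most $2$, so $\nu\in K_a$. Moreover, $\mathcal G_{V_{i_t}}(\nu)\le1+\tau/4$ for every $t$. The expected regret is therefore at least
$$
\frac{T\tau}{16\kappa}\ge c\,T^{1-2/d}.\qquad ∎
$$
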